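\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{A Square-Root Barrier for Partially Coordinated Load Management in Anycast-based CDNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an anycast-based CDN, each of $N$ DNS servers decides how much traffic to admit, and the admitted traffic spreads over many proxies. Sinha et al.\ analyzed a greedy heuristic in which a server watches only its own proxy, and an optimal dual algorithm in which it responds to all of them. We determine what can be achieved in between. We use their fluid model, with constant arrival rates and a known correlation matrix that may have zero entries. Each server reads the loads of its own proxy and of a fixed list of $k\ge1$ others, and has no other means of communication.

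We first consider strategies that never offload when the demand fits. If self-correlations are at least $\alpha$ and capacities differ by a factor of at most $\kappa$, the best worst-case ratio of long-run load to capacity is $\Theta(1+\min\{\sqrt{\rho N/k},\sqrt N,N/k\})$, where $\rho=\kappa(1-\alpha)/\alpha$. Bounded overload therefore needs $k=\Omega(N)$, even with equal capacities and self-correlation $0.99$. With unrestricted capacities, one remote reading guarantees a ratio of $\sqrt{eN}$, while $o(\sqrt N)$ readings cannot guarantee less than $(1-o(1))\sqrt N$. We then allow any strategy that admits a constant fraction of a lone server's feasible demand. With exact readings and unrestricted capacities, the answer becomes $\Theta(\sqrt{N/k})$ for $k\le N^{1/3}$, and $1+N/k^2$ up to a logarithmic factor for larger $k$. With exact readings, all the upper bounds can be met at a latency cost no larger than that of the best overload-free allocation.
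\end{abstract}

\section{Introduction}

In a layered anycast CDN such as FastRoute \cite{fastroute}, every node holds a proxy and a DNS server. The server either admits a user to the proxy layer or offloads the user to a distant data center. It cannot choose the proxy that an admitted user reaches. A proxy can thus be overloaded by traffic that its own DNS server never sees.

Sinha, Mani, Liu, Flavel and Maltz \cite{sinha,sinhaj} modeled this system and studied two algorithms. In the greedy heuristic, a server reacts to its own proxy alone. They showed that self-correlations above $1/2$ rule out uncontrollable overload for two nodes, and asked about larger systems. In their dual algorithm, a server responds to a price from every proxy, which takes $N^2$ streams of \emph{FastControl} packets. They also suggested partial coordination as a middle course, with a sufficient condition for two cooperating groups under symmetric arrivals.

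It is natural to hope that a few well-chosen readings per server would give most of the benefit of the dual algorithm. We let every server watch $k$ remote proxies, chosen with full knowledge of the network, and ask how much overload remains. Without remote readings the worst case is linear in $N$. We show that the first reading brings it down to order $\sqrt N$, and that further progress is expensive.

The closest earlier work concerns the value of information in distributed decisions. Papadimitriou and Yannakakis \cite{py} studied linear programs whose variables are set by agents with partial views. Deng and Papadimitriou \cite{dp} and Irani and Rabani \cite{ir} studied load balancing by agents who see only part of the input. The latter ask, as we do, for the best information graph of a given degree, and square-root bounds already occur in these papers. Cummings et al.\ \cite{cummings} bound the length of a broadcast that coordinates an allocation. In those models the agents act once. Our servers observe aggregate loads forever, and can signal through their own actions as in Witsenhausen's example \cite{wits}. Those lower bounds do not cover such feedback, and we know of no earlier bounds for it in the anycast model.

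We borrow several tools. Our networks are built from universal hashing \cite{cw} and from a quotient of Wenger's graphs \cite{wenger}. Our main upper bound uses the logarithmic potential of proportional fairness \cite{kelly}, with a local-improvement argument of the kind used for public goods \cite{fms}. Fair selections yield square-root guarantees in voting \cite{ebadian}, where a bound of the shape $\min\{\sqrt m,m/k\}$ also arises \cite{borodin}. A maximum of nonnegative linear functions of $N$ items is known to have a small $\tilde O(\sqrt N)$-approximate sketch \cite{sketch}. We need a sketch that keeps only $k$ of the original coefficients per variable, and we obtain one with no logarithmic loss.

The contributions are the following. All of them concern constant arrivals and fixed lists, and the lower bounds use matrices with zero entries (see Section~\ref{sec:zeros}).
\begin{itemize}
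\item In Section~\ref{sec:transparent}, we treat \emph{transparent} strategies, which never offload when the demand fits. We find the optimal worst-case overload up to an absolute constant, for every $k\ge1$, every bound on self-correlation and every capacity ratio. For unrestricted capacities and $1\ll k\ll\sqrt N$ it is $(1+o(1))\sqrt N$. The same bounds hold for the greedy control law with extra readings.
\item As a consequence, a transparent strategy with bounded overload must, on some networks with equal capacities, watch $\Omega(N^2)$ server--proxy pairs. For such strategies the number of direct price streams in \cite{sinha} has the optimal order.
\item In Section~\ref{sec:signal}, we require only that a lone server with feasible demand be partly served. The $\sqrt N$ barrier persists for every fixed $k$. With exact readings and unrestricted capacities, we find the optimal overload up to a constant for $k\le N^{1/3}$, and up to a factor $O(\log N)$ otherwise.
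\end{itemize}

\section{System Model}\label{sec:model}

\emph{Nodes and loads:} DNS server $j\in\{1,\dots,N\}$ receives queries at a constant rate $A_j\ge0$. It is \emph{active} if $A_j>0$. It admits a fraction $x_j\in[0,1]$, that is, traffic $y_j=A_jx_j$. A fraction $C_{jh}$ of this traffic reaches proxy $h$, which has capacity $T_h>0$. The matrix $\bm C$ is nonnegative, with unit row sums and a positive diagonal. Put
\[
M_{hj}=C_{jh}/T_h,\qquad m_j=\max_h M_{hj}.
\]
The \emph{utilization} of proxy $h$ is $U_h=(\bm{My})_h$. Server $j$ \emph{feeds} $h$ if $C_{jh}>0$. An arrival vector is \emph{feasible} if $\bm{MA}\le\bm1$.

\emph{Network classes:} For $0<\alpha<1$ and $\kappa\ge1$, the class $\mathcal N(\alpha,\kappa)$ consists of the $N$-node networks with $C_{jj}\ge\alpha$ and $T_i\le\kappa T_j$ for all $i,j$. Throughout,
\[
\rho=\kappa(1-\alpha)/\alpha .
\]

\emph{Watch lists:} A \emph{$k$-local strategy} gives server $j$ a fixed list $W_j$, which consists of $j$ and at most $k$ other, \emph{remote}, proxies. At step $t=1,2,\dots$ the server chooses $x_j(t)$ as an arbitrary function of $t$, $A_j$ and the readings $U_h(s)$ with $h\in W_j$ and $s<t$. The lists and functions may depend on $\bm C$, $\bm T$ and the cost functions below, but not on $\bm A$. The case $k=0$ corresponds to the local strategies of \cite{sinha}. We take $1\le k<N$ unless stated otherwise. Server $j$ \emph{hears} server $l$ if $l$ feeds a proxy in $W_j$.

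\emph{Overload:} The \emph{overload factor} of a strategy is
\[
F=\sup_{\bm A}\ \max_g\ \limsup_{t\to\infty}\frac1t\sum_{s\le t}U_g(s).
\]
Our upper bounds will in fact hold at every sufficiently late step.

\emph{Service requirements:} Offloading everything gives $F=0$, so some service must be required. An active server pays a latency cost $\phi_j(x_j;A_j)$ that is continuous and strictly decreasing in $x_j$, as is the cost $h_j$ used in \cite{sinha}. A strategy is
\begin{enumerate}
\item \emph{transparent} if, for every feasible $\bm A$, all active servers have $x_j(t)=1$ at all steps;
\item \emph{$\theta$-serving}, for $0<\theta\le1$, if $\liminf_t\frac1t\sum_{s\le t}x_j(s)\ge\theta$ whenever $\bm A$ is feasible and $j$ is the only active server;
\item \emph{efficient} if, for every $\bm A$, the vector $\bm x(t)$ is eventually constant, with total latency cost at most that of any $\bm x$ satisfying $\bm{My}\le\bm1$.
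\end{enumerate}
Transparent strategies and efficient strategies are both $1$-serving.

\section{Transparent Strategies}\label{sec:transparent}

\subsection{Motivation: An Example}

Suppose that $k=0$, that all capacities are equal, and that $N-1$ servers each keep a fraction $\alpha$ of their traffic and send the rest to one common proxy. Each sees exactly what it would see alone. A transparent strategy therefore has $F\ge(N-1)\min\{1,\rho\}$. One remote reading repairs this network, but not the next one.

Take $45$ nodes of capacity $1$. Five of them, the hubs, keep their own traffic. For each of the ten pairs of hubs there are four further nodes, each of which keeps $0.6$ of its traffic and sends $0.2$ to either hub. Let each of these $40$ servers watch one remote proxy. At least $40$ of the $80$ server--hub links are unwatched, so some hub $g$ is fed by eight servers that do not watch it.

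Give these eight servers the rate $1.2$ and all others the rate $0$. Even at full admission, their own proxies carry $0.72$ and every hub other than $g$ carries at most $0.96$. A greedy rule sees no reason to hold back, and the load on $g$ tends to $1.92$. The server of $g$ has no traffic to offload, so the overload is locally uncontrollable in the sense of \cite{sinha}.

\subsection{The Optimal Overload}

Let $\Gamma_k$ be the supremum, over networks in $\mathcal N(\alpha,\kappa)$, of the infimum of $F$ over transparent $k$-local strategies. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{\sqrt{\rho N/k},\ \sqrt N,\ N/k\Big\},\quad
\gamma_k=1+\frac{e-1}{\sqrt k}.
\end{equation}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item For all $N,k,\alpha,\kappa$,
\[
\max\{1,\Lambda/32\}\le\Gamma_k\le1+\sqrt e\,\Lambda .
\]
\item Always $\Gamma_k\le\sqrt{\gamma_kN}$. If $N\to\infty$ and $k=o(\min\{\rho,\sqrt N\})$, then $\Gamma_k\ge(1-o(1))\sqrt N$.
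\end{enumerate}
Both upper bounds are met by strategies that are also efficient.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:main}, which combines the results of the next three subsections.
\end{IEEEproof}

With equal capacities and fixed $\alpha$, the overload has order $\sqrt{N/k}$. With unrestricted capacities it has a plateau. Since $\gamma_1=e$, passing from one reading to $o(\sqrt N)$ readings gains a factor of at most $\sqrt e+o(1)$. Since $\gamma_k\to1$, the height of the plateau is $(1+o(1))\sqrt N$ for $1\ll k\ll\sqrt N$.

\subsection{A Network with a Blind Spot}

Our lower bounds use \emph{source--hub networks}. A source has capacity $\kappa$, keeps a fraction $\alpha$ of its traffic, and sends a fraction $(1-\alpha)/d$ to each of $d$ hubs. The hubs, and any padding nodes needed to reach $N$ nodes, have capacity $1$ and keep all their traffic. Such a network lies in $\mathcal N(\alpha,\kappa)$. A source that contributes utilization $w$ to each of its hubs has utilization $wd/\rho$ at its own proxy, which no other server feeds.

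Let $q$ be a prime power, and let $\psi$ be an additive map of the field $\F_q$ onto a group $V$ of size $K$. Let $D\subseteq\F_q$ have size $d$. The \emph{hash network} has sources $(a,b)\in\F_q\times V$ and hubs $(u,c)\in D\times V$. Source $(a,b)$ feeds the hubs
\[
(u,\ b+\psi(au)),\qquad u\in D .
\]

\begin{lemma}\label{lem:blind}
Suppose that $k<d\le q$, $(q+d)K\le N$ and $dK\le\rho q$. Take any lists in the hash network for which the sources watch at most $k$ remote proxies on average. There are a hub $g$ and an arrival vector $\bm A$ such that:
\begin{enumerate}
\item $(\bm{MA})_g\ge K(1-k/d)$, and $(\bm{MA})_h\le1$ for $h\ne g$;
\item no active server watches $g$;
\item for every active $j$ there is a feasible $\bm A^j$ with $A^j_j=A_j$ and $(\bm{MA}^j)_h=(\bm{MA})_h$ for all $h\in W_j$.
\end{enumerate}
Hence every transparent strategy with these lists has $F\ge K(1-k/d)$.
\end{lemma}
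\begin{IEEEproof}
See Appendix~\ref{pf:blind}.
\end{IEEEproof}

Property (3) is what excludes clever inference. Everything that an active server observes is consistent with a demand that fits.

\subsection{Pruning the Capacity Constraints}

Given the lists, delete from each capacity constraint the servers that do not watch it. Keep the cap that every server can enforce alone. The resulting polytope $Q(W)$ is
\begin{align}
\textstyle\sum_{j:\,h\in W_j}M_{hj}y_j&\le1\quad\text{for all }h,\label{eq:P1}\\
0\le m_jy_j&\le1\quad\text{for all }j.\label{eq:P2}
\end{align}
It contains every $\bm y\ge\bm0$ with $\bm{My}\le\bm1$. Let
\[
L(W)=\max_{\bm y\in Q(W)}\max_g\,(\bm{My})_g .
\]

\begin{theorem}\label{thm:prune}
For every network in $\mathcal N(\alpha,\kappa)$, each of the following is achieved by some lists with at most $k$ remote proxies:
\begin{enumerate}
\item $L(W)\le\sqrt{\gamma_kN}$;
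\item $L(W)\le1+N/k$;
\item $L(W)\le1+\sqrt{\rho N/k}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:prune}.
\end{IEEEproof}

Part (1) is the main step. Its proof applies to any system of packing constraints in $N$ variables, whatever the number of constraints and the sizes of the coefficients. We assign weights to the proxies so as to maximize a logarithmic potential, and each server watches the $k$ proxies on which its weighted coefficient is largest. If many servers could overload some proxy unnoticed, then raising the weight of that proxy would increase the potential.

\subsection{Strategies That Attain the Bound}

A simple multiplicative rule enforces the pruned constraints. An active server starts from $x_j(1)=\min\{1,1/(m_jA_j)\}$ and sets
\begin{equation}\label{eq:mult}
x_j(t+1)=\min\Big\{x_j(1),\ \frac{x_j(t)}{\max_{h\in W_j}U_h(t)}\Big\}.
\end{equation}
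We also consider the continuous-time greedy law of \cite{sinha}, with gain $\beta>0$, extended to watch lists:
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot x_j&=\beta x_j(1-x_j)(1-R_j),\\
R_j&=\max\Big\{m_jy_j,\ \max_{h\in W_j}U_h\Big\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:attain}
For any network and any lists:
\begin{enumerate}
\item Rule \eqref{eq:mult} is transparent, and $\bm y(t)\in Q(W)$ for $t\ge2$.
\item Every solution of \eqref{eq:ode} that starts in $(0,1)^N$ satisfies $\limsup_tU_g(t)\le L(W)$ for all $g$.
\item Some transparent and efficient strategy with these lists has $\bm y(t)\in Q(W)$ for all large $t$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:attain}.
\end{IEEEproof}

The strategy in part (3) relies on exact readings and a common clock. We claim no latency guarantee for the first two rules.

The lower bound also applies to \eqref{eq:ode}. Take the arrivals $(1-\epsilon)\bm A$, with $\bm A$ from Lemma~\ref{lem:blind} and $0<\epsilon<1$. Every active server has $R_j\le1-\epsilon$ at all times. So $x_j\to1$ from any interior state, and $U_g$ tends to at least $(1-\epsilon)K(1-k/d)$.

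\subsection{Consequence for FastControl}

The next statement allows lists of any lengths.

\begin{corollary}\label{cor:streams}
Fix $\alpha$, $\kappa$ and $B\ge1$. There is $c>0$ such that, for all large $N$, some network in $\mathcal N(\alpha,\kappa)$ forces every transparent strategy with $F\le B$ to have $\sum_j|W_j\setminus\{j\}|\ge cN^2$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{pf:main}.
\end{IEEEproof}

In the dual algorithm of \cite{sinha}, the price of a proxy is a function of that proxy's load history. A variant in which each server receives only some of the prices is therefore a strategy in our sense. If it is transparent and has bounded overload, it must keep a constant fraction of the $N^2$ streams on these networks. The corollary counts streams. It does not bound packet rates, and it does not cover schemes that relay or aggregate prices at intermediate nodes.

\section{Strategies That Signal}\label{sec:signal}

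A strategy that is not transparent can vary its traffic in order to send messages, even when it sees nothing wrong. We now show how much this helps.

\subsection{The Optimal Overload}

\begin{theorem}\label{thm:signal}
Let $0<\alpha<1$ and $0<\theta\le1$.
\begin{enumerate}
\item For all $N$ and $k$ there is a network with self-correlations at least $\alpha$ on which every $\theta$-serving $k$-local strategy has
\[
F\ge\frac{\theta}{320}\min\Big\{\sqrt{N/k},\ N/k^2\Big\}.
\]
\item For fixed $k$ and $\alpha$, there are networks in $\mathcal N(\alpha,1)$ on which every such strategy has $F=\Omega(\theta\sqrt N)$.
\item Every network has an efficient $k$-local strategy with
\[
F\le\min\Big\{1+2\sqrt{N/k},\ 2+\frac{N\ln N}{k^2}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{pf:siglow} and~\ref{pf:sigup}.
\end{IEEEproof}

A lone server already forces $F\ge\theta$. So, for fixed $\theta$ and unrestricted capacities, parts (1) and (3) agree up to a constant when $k\le N^{1/3}$, and up to $O(\log N)$ otherwise. Signalling removes the plateau, and it achieves bounded overload with $O(\sqrt{N\log N})$ readings instead of $\Omega(N)$. For fixed $k$ it gains only a constant factor.

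The lower bound finds many servers that feed one hub and cannot hear one another. The hash network is not enough for this when $k$ grows, since a server may watch proxies that it does not feed and overhear others there. We use a geometry with few triangles to limit such overhearing.

\subsection{Zero Entries and Finite Precision}\label{sec:zeros}

The conference paper \cite{sinha} takes all $C_{jh}$ to be positive, a condition not stated in the model of \cite{sinhaj}. With positive entries and infinitely precise readings, every server hears every other. The strategy of Appendix~\ref{pf:sigup} then achieves $F\le1$ with $k=0$. A lower bound for general strategies thus needs zero entries or limited precision.

Any fixed limit on precision is enough. Suppose that a strategy must meet its guarantees when each reading is perturbed by at most $\delta>0$. Replace $\bm C$ in one of our networks by $(1-\epsilon)\bm C+\epsilon\bm E$, where $\bm E$ is a positive stochastic matrix with diagonal $\alpha$. Scale all arrival vectors in the proof by $1-\eta$. These vectors are bounded independently of the lists. For small $\epsilon$, the feasible ones remain feasible, and the readings computed from $\bm C$ are within $\delta$ of the true ones. Supplying those readings repeats the proof, with a loss of $(1-\epsilon)(1-\eta)$ for any $\eta\in(0,1)$.

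\section{Conclusion}

We have measured what remote load readings buy in the anycast model of \cite{sinha}. One reading per server reduces the worst-case overload from order $N$ to order $\sqrt N$. For transparent strategies, bounded overload needs a linear number of readings, however close to $1$ the fixed self-correlation is. These are worst-case results on algebraic networks, and measured correlation matrices may behave much better. For strategies that signal, we have not closed the logarithmic gap for $k>N^{1/3}$, nor found the dependence on $k$ when capacities are equal. Lists that change over time also remain to be studied.

\begin{thebibliography}{99}
\bibitem{fastroute} A. Flavel et al., ``FastRoute: A scalable load-aware anycast routing architecture for modern CDNs,'' in \emph{NSDI}, 2015.
\bibitem{sinha} A. Sinha, P. Mani, J. Liu, A. Flavel and D. A. Maltz, ``Distributed load management in anycast-based CDNs,'' in \emph{Allerton}, 2015. arXiv:1509.08194.
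\bibitem{sinhaj} A. Sinha, P. Mani, J. Liu, A. Flavel and D. Maltz, ``Distributed load management algorithms in anycast-based CDNs,'' arXiv:1603.00406, 2016.
\bibitem{py} C. H. Papadimitriou and M. Yannakakis, ``Linear programming without the matrix,'' in \emph{STOC}, 1993.
\bibitem{dp} X. Deng and C. H. Papadimitriou, ``Distributed decision-making with incomplete information,'' in \emph{12th IFIP Congress}, 1992.
\bibitem{ir} S. Irani and Y. Rabani, ``On the value of information in coordination games,'' in \emph{FOCS}, 1993.
\bibitem{cummings} R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth and Z. S. Wu, ``Coordination complexity: Small information coordinating large populations,'' in \emph{ITCS}, 2016. arXiv:1508.03735.
\bibitem{wits} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{cw} J. L. Carter and M. N. Wegman, ``Universal classes of hash functions,'' \emph{J. Comput. Syst. Sci.}, vol. 18, 1979.
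\bibitem{wenger} R. Wenger, ``Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s,'' \emph{J. Combin. Theory Ser. B}, vol. 52, 1991.
\bibitem{kelly} F. P. Kelly, A. K. Maulloo and D. K. H. Tan, ``Rate control for communication networks: Shadow prices, proportional fairness and stability,'' \emph{J. Oper. Res. Soc.}, vol. 49, 1998.
\bibitem{fms} B. Fain, K. Munagala and N. Shah, ``Fair allocation of indivisible public goods,'' in \emph{EC}, 2018.
\bibitem{ebadian} S. Ebadian, A. Kahng, D. Peters and N. Shah, ``Optimized distortion and proportional fairness in voting,'' \emph{ACM Trans. Econ. Comput.}, 2024. arXiv:2205.15760.
\bibitem{borodin} A. Borodin, D. Halpern, M. Latifian and N. Shah, ``Distortion in voting with top-$t$ preferences,'' in \emph{IJCAI}, 2022.
\bibitem{sketch} A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan and T. Roughgarden, ``Sketching valuation functions,'' in \emph{SODA}, 2012.
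\bibitem{as} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:blind}}\label{pf:blind}

Put $r=q/K$, the size of every fiber of $\psi$. The hash network has three properties.
\begin{itemize}
\item[(H1)] Every hub is fed by $q$ sources, one for each $a$.
\item[(H2)] Two distinct hubs have at most $r$ common sources. If they have the same $u$, they have none. Otherwise $\psi(a(u-u'))=c-c'$ has $r$ solutions $a$, and each determines $b$.
\item[(H3)] Two distinct sources have at most $r$ common hubs. If they have the same $a$, they have none. Otherwise $\psi((a-a')u)=b'-b$ has $r$ solutions $u\in\F_q$.
\end{itemize}

Call a hub $g$ \emph{hidden} from source $j$ if $j$ feeds $g$, $g\notin W_j$, and fewer than $r$ sources in $W_j\setminus\{j\}$ feed $g$. Suppose that $W_j\setminus\{j\}$ contains $k_1$ hubs and $k_2$ sources. Among the $d$ hubs of $j$, at most $k_1$ violate the second condition. By (H3), at most $k_2r/r=k_2$ violate the third. Summing over the $qK$ sources gives at least $qK(d-k)$ hidden pairs. There are $dK$ hubs, so some hub $g$ is hidden from a set $J$ of at least $q(1-k/d)$ sources.

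Let $A_j=d/((1-\alpha)r)$ for $j\in J$, and let all other rates be zero. At full admission, each member of $J$ contributes $1/r$ to each of its hubs. Its own proxy has utilization $d/(\rho r)\le1$. By (H2), every hub other than $g$ has utilization at most $1$. Hub $g$ has utilization $|J|/r\ge K(1-k/d)$. This proves (1) and (2).

For (3), fix $j\in J$ and let $J_j=J\cap W_j$. Then $j\in J_j$, and $|J_j|\le r$ because $g$ is hidden from $j$. Define $\bm A^j$ as follows. The sources in $J_j$ keep their rates. The server of each hub $h\in W_j$ gets the rate
\[
A^j_h=\tfrac1r\,\big|\{l\in J\setminus J_j:\ l\text{ feeds }h\}\big| .
\]
All other rates are zero. A hub keeps its own traffic, so every proxy in $W_j$ has the same utilization under $\bm A^j$ as under $\bm A$. This is at most $1$, since $g\notin W_j$. A hub outside $W_j$ has utilization at most $|J_j|/r\le1$. The remaining proxies have utilization at most $d/(\rho r)\le1$. Thus $\bm A^j$ is feasible.

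Finally, run a transparent strategy on $\bm A$. Suppose that all members of $J$ have admitted everything before step $t$, which is vacuous for $t=1$. Then each $j\in J$ has the same rate and readings as in the run on $\bm A^j$, in which it chooses $x_j(t)=1$. By induction, $U_g(t)=(\bm{MA})_g$ at every step. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:prune}}\label{pf:prune}

\textbf{Part (1).} For $\bm p\ge\bm0$, let $u_j(\bm p)$ be the sum of the $k$ largest of the numbers $p_hM_{hj}$, $h=1,\dots,N$. Define
\[
\Phi(\bm p)=\sum_j\ln u_j(\bm p)-\sum_hp_h .
\]
The function $e^{\Phi}$ is continuous, is positive at $\bm p=\bm1$, and tends to zero at infinity. It therefore has a maximizer $\bm p$, at which every $u_j=u_j(\bm p)$ is positive. Since
\[
\Phi(s\bm p)=\Phi(\bm p)+N\ln s-(s-1)\textstyle\sum_hp_h
\]
is largest at $s=1$, we have $\sum_hp_h=N$.

Let $W_j$ consist of $j$ and $k$ proxies whose terms sum to $u_j$. For $\bm y\in Q(W)$, constraint \eqref{eq:P1} gives
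\begin{equation}\label{eq:budget}
\sum_ju_jy_j\le\sum_hp_h\sum_{j:\,h\in W_j}M_{hj}y_j\le N .
\end{equation}
Fix a proxy $g$. Put $\ell_j=M_{gj}y_j$ and $\ell=\sum_j\ell_j$, and assume that $\ell>0$. By \eqref{eq:P2}, $0\le\ell_j\le1$.

Increase $p_g$ by $t>0$, and let $u_j'$ be the new value of $u_j$. With $b=1-1/k$,
\begin{equation}\label{eq:swap}
u_j'\ge\max\{u_j,\ bu_j+tM_{gj}\}.
\end{equation}
Indeed, if $g$ is one of the $k$ chosen proxies, their sum grows by $tM_{gj}$. Otherwise $g$ can replace the smallest chosen term, which is at most $u_j/k$.

For $\ell_j>0$ put $c_j=u_j/M_{gj}$. Maximality of $\bm p$, the inequalities $\ln(u_j'/u_j)\ge0$ and $\ell_j\le1$, and \eqref{eq:swap} give
\[
t\ge\sum_j\ln\frac{u_j'}{u_j}\ge\sum_{j:\,\ell_j>0}\ell_j\ln\Big(b+\frac t{c_j}\Big).
\]
The function $c\mapsto\ln(b+t/c)$ is decreasing on $c>0$. It is convex, since its second derivative is $c^{-2}-b^2(bc+t)^{-2}>0$. By \eqref{eq:budget}, the mean of the $c_j$ with weights $\ell_j/\ell$ is at most $N/\ell$. Jensen's inequality yields
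\[
t\ge\ell\ln(b+t\ell/N).
\]
Take $t=\tau\ell$ with $\tau=1/\sqrt k$, so that $b=1-\tau^2$. Using $e^\tau\le1+\tau+(e-2)\tau^2$ on $[0,1]$, we obtain
\[
\frac{\ell^2}{N}\le\frac{e^\tau-b}{\tau}\le1+(e-1)\tau=\gamma_k .
\]

\textbf{Part (2).} Let $H$ be any set of proxies. Let server $j$ watch its own proxy and the $\min\{k,|H|\}$ members of $H$ with the largest $M_{hj}$. Fix $g\in H$ and $\bm y\in Q(W)$. The servers that watch $g$ contribute at most $1$ to it. Any other server $j$ satisfies $M_{gj}\le\frac1k\sum_{h\in W_j\cap H}M_{hj}$. Summing and applying \eqref{eq:P1},
\begin{equation}\label{eq:H}
(\bm{My})_g\le1+|H|/k\qquad(g\in H).
\end{equation}
Taking $H$ to be all proxies proves part (2).

\textbf{Part (3).} Put $\sigma_g=\sum_{j\ne g}M_{gj}/M_{jj}$. By \eqref{eq:P2}, $y_j\le1/M_{jj}$, so $(\bm{My})_g\le1+\sigma_g$ for every $g$. Also
\[
\sum_g\sigma_g=\sum_j\sum_{g\ne j}\frac{C_{jg}T_j}{C_{jj}T_g}\le\rho N .
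\]
Hence $H=\{g:\sigma_g>\sqrt{\rho N/k}\}$ has at most $\sqrt{\rho Nk}$ members. Use \eqref{eq:H} inside $H$ and the bound $1+\sigma_g$ outside it. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:attain}}\label{pf:attain}

\textbf{Part (1).} An active server always has $x_j(t)>0$, so $U_j(t)>0$ and the rule is well defined. If $\bm A$ is feasible, then $m_jA_j\le1$ and all utilizations are at most $1$, so $x_j(t)=1$ throughout. Constraint \eqref{eq:P2} holds because $x_j(t)\le x_j(1)$. If $U_h(t)>0$, then
\[
\sum_{j:\,h\in W_j}M_{hj}y_j(t+1)\le\frac{\sum_jM_{hj}y_j(t)}{U_h(t)}=1 .
\]
If $U_h(t)=0$, no active server feeds $h$. This proves \eqref{eq:P1}.

\textbf{Part (2).} The vector field is locally Lipschitz. The variable $z_j=\ln(x_j/(1-x_j))$ has the bounded derivative $\beta(1-R_j)$, so solutions stay in $(0,1)^N$ for all time. Let $Z$ be the linear form in one of the upper constraints in \eqref{eq:P1} or \eqref{eq:P2}. Every server with a positive coefficient in $Z$ has $R_j\ge Z$.

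Fix $\epsilon>0$. While $Z\ge1+\epsilon$, all these servers have $\dot z_j\le-\beta\epsilon$, and $\dot Z<0$. If this lasted forever, $Z$ would tend to zero. So $Z$ falls below $1+\epsilon$, and it cannot return. Thus $\bm y(t)\in(1+\epsilon)Q(W)$ for all large $t$.

\textbf{Part (3).} Call two active servers \emph{neighbors} if each hears the other. The \emph{components} are the connected components of this graph on the active servers.

We first describe a \emph{gossip protocol}, in which the participants form a union of components and all other servers hold their traffic constant. In the first step the participants send nothing, and record their readings as a baseline. Every later step is reserved for one server $l$, and the other participants send nothing. A participant that hears $l$ computes from its readings, the baseline and $\bm M$ what $l$ sends, if $l$ participates. Otherwise it sees no change.

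First each participant $l$ uses one step to send with $x_l=1$. Every participant thereby learns its neighbors and their rates. Then there are $N$ rounds, each with a step for every pair $(l,i)$. In that step $l$ sets $x_l=A_i/(1+A_i)$ if it has learned that $i$ is in its component with rate $A_i$, and $x_l=0$ otherwise. The neighbors of $l$ know $A_l$, so they decode $A_i$. After $N$ rounds, each participant knows the members and rates of its component.

Now we give the strategy. Every active server starts \emph{asleep}, with $x_j=1$. It wakes after step $1$ if $m_jA_j>1$ or if a proxy in $W_j$ has utilization above $1$. It wakes after a step $t\in\{2,\dots,N\}$ if some reading differs from that of step $1$. An awake server sends nothing up to step $N$. A server still asleep after step $N$ keeps $x_j=1$ forever. If $\bm A$ is feasible, nobody wakes, so the strategy is transparent.

Traffic only decreases during these $N$ steps. Hence each step after the first wakes exactly those sleeping active servers that hear an awake one. After step $N$ this process has stabilized, and every component is wholly awake or wholly asleep. The awake components now run the gossip protocol.

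Two active servers with positive coefficients in the same constraint \eqref{eq:P1} both feed and watch that proxy, so they are neighbors. The problem of minimizing latency cost subject to $\bm y\in Q(W)$ therefore splits over the components. Each awake component adopts a minimizer of its own part, selected by a common rule. For a sleeping component, full admission satisfies its constraints, as step $1$ showed, and it minimizes cost. The final point thus minimizes cost over $Q(W)$. This polytope contains all overload-free points, so the strategy is efficient. \hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:streams}}\label{pf:main}

The upper bounds follow from Theorem~\ref{thm:prune}, Lemma~\ref{lem:attain}(3) and $\gamma_k\le e$. A lone server with rate $1/m_j$ shows that $\Gamma_k\ge1$.

For the bound $\Lambda/32$ we may assume that $\Lambda\ge8$. Choose powers of two $n$ and $K$ with
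\[
N/4<n\le N/2,\qquad \Lambda/16<K\le\Lambda/8 .
\]
Set $q=n/K$ and $d=2k$. The three terms of \eqref{eq:Lambda} give
\begin{align*}
dK^2&\le\rho N/32<\rho n,\\
K^2&\le N/64<n,\\
dK&\le N/4<n .
\end{align*}
Thus $dK\le\rho q$, $K\le q$, $d\le q$ and $(q+d)K\le2n\le N$. Let $\psi$ be an $\F_2$-linear map of $\F_q$ onto a space of size $K$. Lemma~\ref{lem:blind} gives $F\ge K/2>\Lambda/32$.

For the lower bound in part (2), put $\mu=\min\{\rho,\sqrt N\}$ and $d=\lfloor\sqrt{k\mu}\rfloor$. Then $k=o(d)$ and $d=o(\mu)$. Let $q$ be the largest prime not exceeding $\sqrt N-d$. By the prime number theorem, $q=(1-o(1))\sqrt N$. Take $K=q$ and let $\psi$ be the identity. For large $N$ the hypotheses of Lemma~\ref{lem:blind} hold, and $F\ge q(1-k/d)=(1-o(1))\sqrt N$.

For the corollary, take $k=\lfloor c'N\rfloor$, with $c'>0$ so small that $\Lambda>32B$ for large $N$. The network used for the bound $\Lambda/32$ has $n>N/4$ sources. If at most $kN/4$ remote pairs are watched, the sources watch at most $k$ on average. Then $F>\Lambda/32>B$. \hfill$\blacksquare$

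\subsection{Proof of Theorem~\ref{thm:signal}, Parts (1) and (2)}\label{pf:siglow}

\emph{Isolation:} Suppose that no member of a set $J$ of servers hears another member. Suppose also that each $j\in J$ has a rate that is feasible on its own and contributes utilization $w$ to a proxy $g$. Activate exactly $J$, at these rates. By induction on $t$, each member has the same readings, and takes the same actions, as when it is alone. A $\theta$-serving strategy therefore has
\begin{equation}\label{eq:iso}
F\ge\theta w|J| .
\end{equation}
To find $J$ we use Tur\'an's theorem \cite{as}: a graph with $v$ vertices and average degree $\bar d$ has an independent set of size at least $v/(1+\bar d)$.

\textbf{Part (1).} Let $K\le q$ be powers of two with $q\ge2k$ and $2q^2K\le N$. Let $\psi:\F_q\to V$ be additive and onto, with $|V|=K$. Build a source--hub network in which the sources and the hubs are two copies of $\F_q\times\F_q\times V$, each of size $n=q^2K$. Source $(a,b,v)$ feeds the $d=q$ hubs
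\[
\big(u,\ b+au,\ v+\psi(a^2u)\big),\qquad u\in\F_q .
\]
Choose $\kappa$ so that $\rho\ge q$. Then a lone source can feasibly contribute $w=1$ to its hubs.

Every hub is fed by exactly one source of each \emph{slope} $a$. Two distinct sources share at most one hub: equal slopes give none, and different slopes determine $u$.

\emph{Claim:} If source $j$ does not feed hub $h$, then at most $q/K$ of the sources that feed $h$ share a hub with $j$.

Write $j=(a,b,v)$ and $h=(u_0,c_0,f_0)$. Put
\[
\Delta=c_0-b-au_0,\qquad\Delta'=f_0-v-\psi(a^2u_0).
\]
These are not both zero. The source of slope $a'$ that feeds $h$ shares a hub with $j$ at coordinate $u$ exactly when
\[
\Delta=(a-a')(u-u_0),\quad
\Delta'=\psi\big((a^2-a'^2)(u-u_0)\big).
\]
This implies $\Delta'=\psi((a+a')\Delta)$. The last equation has no solution $a'$ if $\Delta=0$, and has $q/K$ solutions otherwise. The claim follows.

Now fix the lists. Form a graph whose vertices are the pairs $(j,g)$ such that source $j$ feeds hub $g$ and does not watch it. There are at least $n(q-k)\ge nq/2$ vertices. Join $(j,g)$ and $(l,g)$, for $j\ne l$, if one of $j,l$ hears the other.

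Fix $j$ and $h\in W_j\setminus\{j\}$. We count the edges $\{(j,g),(l,g)\}$ in which $l$ feeds $h$.
\begin{itemize}
\item If $h$ is a source, then $l=h$, and there is at most one $g$.
\item If $h$ is a hub fed by $j$, then $j$ and $l$ would share the two distinct hubs $g$ and $h$. There are no such edges.
\item If $h$ is a hub not fed by $j$, the claim leaves at most $q/K$ choices of $l$, and each determines $g$.
\end{itemize}
No source feeds a padding node, and no other source feeds proxy $j$. The graph thus has at most $nkq/K$ edges, and average degree at most $4k/K$. Apply Tur\'an's theorem and average over the $n$ hubs. Some hub is fed by a set $J$ of sources, none hearing another, with
\[
|J|\ge\frac{q}{2+8k/K}.
\]

It remains to choose $q$ and $K$. Let $\hat k$ be the power of two with $k\le\hat k<2k$.
\begin{itemize}
\item If $8\hat k^3\le N$, take $K=\hat k$ and the largest power of two $q$ with $2q^2K\le N$. Then $q\ge2\hat k$ and $q>\frac14\sqrt{N/k}$, so $|J|\ge q/10>\sqrt{N/k}/40$.
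\item If $8\hat k^2\le N<8\hat k^3$, take $q=2\hat k$ and the largest power of two $K$ with $2q^2K\le N$. Then $N/(64k^2)<K<\hat k$, so $|J|\ge K/5>N/(320k^2)$.
\item If $N<8\hat k^2$, the stated bound is below $\theta$, and a lone server with rate $1/m_j$ gives $F\ge\theta$ in any network.
\end{itemize}
In the first two cases \eqref{eq:iso} completes the proof.

\textbf{Part (2).} Use the hash network with $\kappa=1$, $d=2k$ and $K=q$, where $q$ is the largest power of two with $q^2\le N/2$. Then $q>\sqrt{N/8}$, and for large $N$ we have $d\le q$ and $(q+d)K\le N$. By averaging, some hub $g$ is fed by at least $q/2$ sources that do not watch it. By (H2) with $r=1$, every other proxy is fed by at most one of them. So each hears at most $k$ of the others, and Tur\'an's theorem gives $|J|\ge q/(4k+2)$. Apply \eqref{eq:iso} with $w=\min\{1,\rho/(2k)\}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:signal}, Part (3)}\label{pf:sigup}

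All active servers run the gossip protocol of Appendix~\ref{pf:attain}. Each component $G$ then minimizes its own latency cost subject to $\sum_{j\in G}M_{hj}y_j\le1$ for every $h$. Any overload-free point satisfies these constraints for every $G$, so the strategy is efficient. The final utilization of a proxy is at most the number of components that feed it. We choose the lists to make this number small.

Both choices below select proxies one at a time. Each selected proxy is assigned the servers that feed it and are still unassigned. The selected proxies are then split into \emph{bundles} of at most $k$, and an assigned server watches the whole bundle of its proxy. Any two active servers of one bundle are neighbors, so they lie in one component.

For the first bound, put $\tau=\sqrt{N/k}$. Keep selecting a proxy fed by more than $\tau$ unassigned servers. At most $N/\tau$ proxies are selected, which gives at most $\lceil N/(\tau k)\rceil\le\tau+1$ bundles. Afterwards every proxy is fed by at most $\tau$ unassigned servers. Hence $F\le2\tau+1$.

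For the second bound, a server that feeds at most $k$ remote proxies watches all of them, and takes no part in the selection. The active servers of this kind that feed a given proxy are pairwise neighbors, so they account for one component. Every other server feeds more than $k$ proxies. By averaging, some proxy is always fed by at least a fraction $k/N$ of those still unassigned, and we select it. None remain after $\lceil(N/k)\ln N\rceil$ selections, which form at most $\lceil(N/k^2)\ln N\rceil$ bundles. Hence $F\le2+(N/k^2)\ln N$. \hfill$\blacksquare$

\end{document}
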